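\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}
\usepackage{natbib}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\x}{\bs{x}}
\newcommand{\y}{\bs{y}}
\newcommand{\z}{\bs{z}}
\newcommand{\Z}{\bs{Z}}
\newcommand{\Prob}{\bs{P}}
\newcommand{\Ex}{\bs{E}}
\newcommand{\rss}{\mathrm{rss}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Bet}{\mathrm{Beta}}
\newcommand{\brho}{\bar{\rho}}
\newcommand{\bPhi}{\bar{\Phi}}

\begin{document}
\title{The Exact Model-free Law for the Entry of Gaussian Noise Covariates into Step-wise Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Forward selection is applied to $n$ observations of a dependent variable and $q$ covariates, some of which are independent Gaussian noise. The dependent variable and the other covariates are arbitrary. We define a Gaussian P-value for the first $k$ steps taken together. It depends only on $n$ and the sums of squared residuals, and it is given by a one-dimensional recursion. On this scale the noise covariates enter exactly like the order statistics of independent uniform random variables, whatever the data. This yields the joint law of the F-to-enter statistics for pure noise, and a stopping rule which selects noise with probability at most $\alpha$. No rule with this guarantee whose critical values depend only on the dependent variable and the covariates already selected ever selects more. The forward rule of Davies and D\"umbgen, which treats each step separately, lacks the guarantee. Let $q\ge n\to\infty$ and $\log(q)^2/n\to0$, and consider all data whose fit without the noise covariates has $R^2\le r$, where $0<r<1$. The worst-case probability that their rule selects noise tends to $1-(1-r)^c$ if $\alpha\log q\to c\in(0,\infty)$, and to one if $\alpha$ is fixed.
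\end{abstract}

\section{Introduction}

Anyone who selects covariates wants to know how often the procedure mistakes noise for signal. \citet{DD22} approach this question without a model by making each candidate compete with Gaussian covariates. They obtain an exact probability for a single step of forward selection. Here we obtain the exact answer for all steps together.

To be specific, let $\y\in\R^n$ be regressed on $q$ covariates by forward selection. Write $\rss_k$ for the sum of squared residuals after $k$ steps and put $\rho_k=(1-\rss_k/\rss_{k-1})^{1/2}$. Whatever the data, a fresh vector $\Z\sim N_n(\bs0,\bs I)$ would have done better at step $k$ with probability
\begin{equation}\label{equ:pk}
p_k=\Bet_{(n-k)/2,1/2}(1-\rho_k^2),
\end{equation}
where $\Bet_{a,b}$ is the Beta distribution function. The forward rule of \citet{DD22} continues as long as
\begin{equation}\label{equ:onestep}
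1-(1-p_k)^{q-k+1}\le\alpha .
\end{equation}
We call this the \emph{one-step rule}. Its authors interpret $\alpha$ as a bound for the probability of a false positive, and they support this with asymptotic theorems for linear models with well separated signals. An earlier version of their paper asserts the bound for Gaussian covariates placed among relevant ones \citep[Section~5]{DD19}. It does not follow from (\ref{equ:pk}). A noise covariate in the data competes at every step, each time against a different residual, and once it has lost a step it is no longer conditionally Gaussian.

Both difficulties disappear if $p_k$ is replaced by
\[
\pi_k=\Prob(\Z\text{ would have done better at one or more of the steps }1,\ldots,k).
\]
This probability depends only on $n$ and $\rho_1,\ldots,\rho_k$. Suppose that $q_0$ of the covariates are independent Gaussian noise, and let $N_k$ be the number of them among the first $k$ selected. Our main result, Theorem~\ref{the:main}, states that
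\begin{equation}\label{equ:main}
N_k=\#\{j\le q_0: U_j\le\pi_k\}\quad\text{for all steps }k,
\end{equation}
where $U_1,\ldots,U_{q_0}$ are independent and uniform on $(0,1)$. The identity is exact. It holds for every $\y$, every choice of the other covariates and all $n$ and $q$, and it continues to hold after noise has entered the regression and changed the residuals.

It follows that writing $\pi_k$ for $p_k$ in (\ref{equ:onestep}) gives a rule which selects noise with probability at most $\alpha$ for all data. We show that this rule is the largest of its kind. We also determine the asymptotic worst case of the one-step rule when $q\ge n$ and $\log(q)^2/n\to0$. For bounded $\log(\rss_0/\rss_k)$ it is governed by $\log(q)\log(\rss_0/\rss_k)$.

A false positive in this paper is a Gaussian covariate which is independent of $\y$ and of the relevant covariates. Section~\ref{sec:dep} relaxes this in two ways. We make no claim about a covariate which is selected as a proxy for a relevant one that has not yet been selected.

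The calibration of forward selection by artificial covariates has been developed by \citet{WBS07} and \citet{MMP25}, in both cases by repeated random experiments. The work closest to ours is that of \citet{KMPM26}, who use rotational invariance to draw the projections of such covariates one step at a time, and of \citet{FR12}, who observed that the inner products of an irrelevant Gaussian covariate with successive residuals are samples of a Brownian motion. Theorem~\ref{the:chain} rests on the same two ideas. \citet{SU18a} gives the asymptotic rank of the first false covariate in a Gaussian linear model. \citet{FTTT15} construct exact sequential P-values for fixed covariates, assuming Gaussian errors and using Monte Carlo sampling. We know of no earlier statement of (\ref{equ:main}), of the optimal rule or of the worst case.

Section~\ref{sec:exact} contains the exact distribution theory and Section~\ref{sec:select} the stopping rule. Larger numbers of false positives are treated in Section~\ref{sec:fp}, and dependent noise and graphs in Section~\ref{sec:dep}. Section~\ref{sec:bounds} gives bounds for $\pi_k$ and the worst case of the one-step rule. All proofs are in the Appendix.

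\section{Exact probabilities for the whole path}\label{sec:exact}

Throughout, $n\ge3$ and $\y\ne\bs0$. An intercept is handled by projecting it out and replacing $n$ by $n-1$. Let $\V_k$ be the span of the first $k$ covariates included, $Q_k$ the orthogonal projection onto $\V_k^\perp$, and $\rss_k=\|Q_k\y\|^2$. The partial correlation of $\z\in\R^n$ at step $k$ is
\[
C_k(\z)=\frac{\z^\top Q_{k-1}\y}{\|Q_{k-1}\z\|\,\|Q_{k-1}\y\|}\qquad(0/0:=0).
\]
Including $\z$ at step $k$ multiplies the sum of squared residuals by $1-C_k(\z)^2$. Forward selection therefore takes the covariate with the largest $|C_k|$, and this largest value is $\rho_k$. Ties are broken by a fixed ordering of the covariates. The \emph{path} ends after step $n-1$, or earlier if no remaining covariate reduces the sum of squared residuals. We write $\brho_k=(1-\rho_k^2)^{1/2}$.

\subsection{One Gaussian covariate}

\begin{Theorem}\label{the:chain}
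Let $k\le n-1$ and let the fixed vectors $\x_1,\ldots,\x_{k-1}$ be included in this order, with $\rho_l=|C_l(\x_l)|\in(0,1)$. For $\Z\sim N_n(\bs0,\bs I)$ put $T_l=C_l(\Z)/(1-C_l(\Z)^2)^{1/2}$, $l\le k$. There are independent $N(0,1)$ variables $g_0,\ldots,g_{n-1}$ such that
\begin{equation}\label{equ:repr}
T_l=\frac{G_l}{\sqrt{\chi_l}},\qquad \chi_l=\sum_{i=l}^{n-1}g_i^2,\qquad G_1=g_0,\qquad G_{l+1}=\brho_lG_l-\rho_lg_l .
\end{equation}
In particular $T_1,\ldots,T_k$ is a Markov chain with
\begin{equation}\label{equ:chain}
T_{l+1}=\frac{\brho_lT_l-\rho_lD_l}{\sqrt{1-D_l^2}},
\end{equation}
where $D_l$ is independent of $T_1,\ldots,T_l$ and $(1+D_l)/2$ has the Beta distribution with both parameters equal to $(n-l-1)/2$.
\end{Theorem}

Each $\sqrt{n-l}\,T_l$ has Student's distribution with $n-l$ degrees of freedom, which is (\ref{equ:pk}). The joint law involves the data only through the $\rho_l$. For $\rho_1,\ldots,\rho_{k-1}\in(0,1)$ and $\rho_k\in[0,1]$ we may therefore define
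\[
\Pi(\rho_1,\ldots,\rho_k)=\Prob\bigl(|C_l(\Z)|>\rho_l\text{ for some }l\le k\bigr).
\]
The \emph{path P-value} is $\pi_k=\Pi(\rho_1,\ldots,\rho_k)$, evaluated at the observed $\rho_l$, with $\pi_0=0$. Clearly $\pi_0\le\pi_1\le\pi_2\le\cdots$.

No simulation is needed to calculate it. Put
\[
\mu_k(B)=\Prob\bigl(T_k\in B,\ |C_l(\Z)|\le\rho_l\text{ for all }l<k\bigr),
\]
so that $\mu_1$ is a scaled Student distribution and $1-\pi_k=\mu_k([-\rho_k/\brho_k,\rho_k/\brho_k])$.

\begin{Lemma}\label{lem:rec}
(i) For $k\le n-2$, $\rho_1,\ldots,\rho_k\in(0,1)$ and $z\in\R$,
\[
\mu_{k+1}((z,\infty))=\int_{|t|<\rho_k/\brho_k}\Bet_{\frac{n-k-1}2,\frac{n-k-1}2}\Bigl(\frac{1+d_k(t,z)}2\Bigr)\,\mu_k(dt),
\]
where
\[
d_k(t,z)=\frac{\rho_k\brho_kt-z\,(\rho_k^2+z^2-\brho_k^2t^2)^{1/2}}{\rho_k^2+z^2}.
\]
(ii) For $k\le n-1$ the function $u\mapsto\Pi(\rho_1,\ldots,\rho_{k-1},u)$ is continuous and strictly decreasing on $[0,1]$. It runs from $1$ to $\pi_{k-1}<1$.
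\end{Lemma}

\subsection{Many Gaussian covariates}

We now let the data themselves contain noise. In the \emph{noise setting} $\y$ and $q_1\ge0$ \emph{given} covariates are arbitrary fixed vectors. The other $q_0=q-q_1\ge1$ covariates $\Z_1,\ldots,\Z_{q_0}$ are independent $N_n(\bs0,\bs I)$ vectors. The statistician does not know which covariates are which, nor the value of $q_0$. By conditioning, $\y$ and the given covariates may also be random, provided that the noise is independent of them. This includes every model $\y=f(\x_1,\ldots,\x_{q_1},\bs\varepsilon)$ with independent Gaussian covariates and independent errors, linear or not.

Let $\kappa$ be the number of steps of the path. If $\Z_j$ enters at step $k$, put $U_j=\pi_k$. If it never enters, put $U_j=\pi_\kappa+(1-\pi_\kappa)U_j'$, where the $U_j'$ are auxiliary independent uniform variables on $(0,1)$.

\begin{Theorem}\label{the:main}
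In the noise setting $U_1,\ldots,U_{q_0}$ are independent and uniformly distributed on $(0,1)$. Almost surely (\ref{equ:main}) holds for all $k\le\kappa$.
\end{Theorem}

Thus $\pi_k$ is an observable clock. The given covariates influence how fast it runs, but the readings at which noise enters are always uniform order statistics. The mechanism is akin to the time change of a point process by its compensator \citep{PAP72}, and to the exact Beta law for the probability that a new constraint alters the solution of a random convex program \citep{CG08}.

\begin{Corollary}\label{cor:null}
Let all $q$ covariates be noise and $k\le\min(q,n-1)$. For every $\y$, the vector $(\pi_1,\ldots,\pi_k)$ is distributed as the $k$ smallest of $q$ independent uniform variables, and
\[
\Prob(\rho_k\le u\mid\rho_1,\ldots,\rho_{k-1})=\Bigl(\frac{1-\Pi(\rho_1,\ldots,\rho_{k-1},u)}{1-\pi_{k-1}}\Bigr)^{q-k+1}.
\]
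\end{Corollary}

This determines the joint law of the F-to-enter statistics $(n-k)\rho_k^2/\brho_k^2$, and hence the law of $R^2$ after any number of steps, for independent Gaussian covariates. These null distributions have been studied by approximation and simulation since \citet{PW72}, \citet{WIL79} and \citet{RP80}. For the same reason \citet[Section~6]{DD22} simulate the number of false positives.

\section{Selecting covariates}\label{sec:select}

Fix $n$, $q$ and $\alpha\in(0,1)$. A \emph{threshold rule} continues along the path as long as $\rho_k\ge c_k$, and it retains the covariates which entered before the first failure. The critical value $c_k$ may be any measurable function of $\y$ and the first $k-1$ covariates of the path. Examples are the one-step rule, fixed F-to-enter values, and stopping when AIC or BIC first increases. A rule has \emph{level} $\alpha$ if it retains a noise covariate with probability at most $\alpha$ in every noise setting with $n$ observations and $q$ covariates.

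The \emph{path rule} continues as long as
\begin{equation}\label{equ:rule}
P_k^*=1-(1-\pi_k)^{q-k+1}\le\alpha .
\end{equation}
By Lemma~\ref{lem:rec}(ii) it is a threshold rule.

\begin{Theorem}\label{the:opt}
The path rule has level $\alpha$, and the probability of retaining noise equals $\alpha$ if $q_1=0$. On every data set, every threshold rule of level $\alpha$ retains a subset of the covariates retained by the path rule.
\end{Theorem}

No condition on sparsity or signal strength is involved, and $\alpha$ does not have to be divided among the steps in advance. Since $p_k\le\pi_k\le p_1+\cdots+p_k$, the path rule is close to the one-step rule when the earlier covariates are much more significant than the current one. The level is preserved if $\pi_k$ is replaced by an upper bound, or if some retained covariates are discarded afterwards, as in the optional all subsets step of \citet{DD22}.

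\section{False positives}\label{sec:fp}

When there are many weak signals it is sensible to tolerate a few false positives. For this purpose \citet[Section~6]{DD22} compare the candidate with the $\nu$th best Gaussian covariate and estimate the consequences by simulation. Theorem~\ref{the:main} gives guarantees for all data.

\begin{Theorem}\label{the:fp}
The following hold in the noise setting.

(i) Let $\nu\ge1$. The rule which continues as long as $\Bet_{\nu,q-k+1}(\pi_k)\le\alpha$ retains $\nu$ or more noise covariates with probability at most $\alpha$.

(ii) Let $\delta\in(0,1)$ and let $\hat k\in\{0,\ldots,\kappa\}$ be chosen from the data in any way such that $q\pi_{\hat k}\le\delta\hat k$. Then
\[
\Ex\bigl(N_{\hat k}/\max(\hat k,1)\bigr)\le\delta\bigl(1+\log(1/\delta)\bigr).
\]
\end{Theorem}

Part (ii) bounds the false discovery rate of forward selection stopped by the Benjamini--Hochberg critical values. Critical values of this type were applied to the $p_k$ by \citet{BG09}. The form of the bound, and its derivation from independent null P-values, are those of \citet{SU18b}.

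\section{Dependent noise and graphs}\label{sec:dep}

Some of the conclusions survive without independence. In this section the data may have any joint distribution.

\begin{Theorem}\label{the:dep}
Let $\mathcal N$ be a set of covariates and $\x_j\in\mathcal N$. Suppose that, given $\y$ and the covariates outside $\mathcal N$, the distribution of $\x_j$ is $N_n(\bs\mu_j,\sigma_j^2\bs I)$ with $\sigma_j>0$. Then for $u\in(0,1)$ the following event has probability at most $u$: $\x_j$ is the first member of $\mathcal N$ to enter the path, and it does so at a step $k$ with $\bs\mu_j\in\V_{k-1}$ and $\pi_k\le u$.

If the supposition holds with $\bs\mu_j=\bs0$ for every member of $\mathcal N$, then the path rule retains a member of $\mathcal N$ with probability at most $-\log(1-\alpha)$.
\end{Theorem}

The second statement allows arbitrary dependence among the noise covariates. The first, with $\mathcal N=\{\x_j\}$, covers a covariate which is a noisy linear combination of others, from the moment that these have been selected.

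As an application let the $n$ observations of $q$ variables be independent and $N_q(\bs0,\bs\Sigma)$ with $\bs\Sigma$ non-singular. Following \citet[Section~7.1]{DD22}, regress each variable on the others with cut-off $\alpha/q$ and join it to those retained, but use the path rule. Different connected components of the conditional independence graph are independent. By Theorem~\ref{the:dep} the probability of joining two of them is at most $-q\log(1-\alpha/q)$, for all $n$, $q$ and $\bs\Sigma$. This is a step-wise counterpart of Theorem~3 of \citet{MB06} for the lasso.

\section{Bounds and asymptotics}\label{sec:bounds}

We first bound the path P-value in closed form.

\begin{Theorem}\label{the:bound}
For every path and every step $k$,
\begin{equation}\label{equ:closed}
\pi_k\le\inf_{\tau>0}\ \max_{l\le k}\ \frac{(1+\tau\,\rss_l)^{(n-l+1)/2}}{(1+\tau\,\rss_{l-1})^{(n-l)/2}} .
\end{equation}
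If $p=\max_{l\le k}p_l>0$, then also
\begin{equation}\label{equ:order}
p\le\pi_k\le33\,p\,\Bigl(1+\log\frac1p\Bigr)\Bigl(1+\log\frac{\rss_0}{\rss_{k-1}}\Bigr).
\end{equation}
\end{Theorem}

The number of steps does not appear in (\ref{equ:order}). For $R^2$ bounded away from one, the guarantee of Theorem~\ref{the:opt} therefore costs at most a factor of order $\log(q/\alpha)$ in the P-values $p_l$.

The worst case of the one-step rule shows that a logarithmic factor cannot be avoided. In the noise setting let $\err$ be the probability that the one-step rule retains a noise covariate. Let $c_l$ be its critical value at step $l$. Run the rule on the given covariates alone, with these same critical values. Suppose that it retains $K$ of them, with partial correlations $\rho_1,\ldots,\rho_K$ and $R^2=1-\rss_K/\rss_0$. All these quantities are non-random.

\begin{Theorem}\label{the:err}
If $K\le n-2$ and $R^2<1$, then
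\begin{equation}\label{equ:err}
\err=1-\bigl(1-\Pi(\rho_1,\ldots,\rho_K,c_{K+1})\bigr)^{q_0}.
\end{equation}
If in addition $K=q_1\ge1$, then $\err>\alpha$. Hence there are no $n\ge3$, $q\ge2$ and $\alpha\in(0,1)$ for which the one-step rule has level $\alpha$.
\end{Theorem}

To describe the size of the excess put
\[
H(v)=(2+v)\,\Phi\bigl(\sqrt{v/2}\bigr)+\sqrt{v/\pi}\,e^{-v/4},\qquad v\ge0,
\]
where $\Phi$ is the standard normal distribution function. The function $H$ is increasing, with $H(0)=1$ and $H(v)/v\to1$ as $v\to\infty$. The suprema below are over all $\y$, all $q_1<q$ and all given covariates.

\begin{Theorem}[Worst case of the one-step rule]\label{the:worst}
Let $n\to\infty$ with $q\ge n$ and $\log(q)^2/n\to0$. Let $\alpha$ be bounded away from one with $\log(1/\alpha)/\log q\to0$.

(i) For each fixed integer $K_0\ge0$,
\[
\sup\{\err:K\le K_0\}=1-(1-\alpha)^{(1+o(1))(\lfloor K_0/2\rfloor+1)}.
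\]

(ii) For each fixed $r_0<1$, uniformly in $r\in[0,r_0]$,
\[
\sup\{\err:R^2\le r\}=1-(1-\alpha)^{(1+o(1))H(v)},\qquad v=\log(q)\log\frac1{1-r}.
\]
\end{Theorem}

By (i), two relevant covariates suffice to double a small nominal level. By (ii), a fixed $\alpha$ is asymptotically correct for all data with $R^2\le r$ if and only if $r\log q\to0$. For fixed $r>0$ the worst case tends to one if $\alpha$ is fixed, and to $1-(1-r)^c$ if $\alpha\log q\to c\in(0,\infty)$.

This does not contradict Theorems~4 and~5 of \citet{DD22}. They too require $\log(q)^2/n\to0$ for general designs, but their assumptions keep every relevant covariate well above the critical value. Our least favourable data contain relevant covariates which only just reach it.

Theorems~\ref{the:err} and \ref{the:worst} concern forward selection without forced initial steps and without the final all subsets step. That step is applied only to small sets. If it is confined to sets of bounded size, then for fixed $\alpha$ and $r>0$ the worst-case probability is still at least $1-\alpha-o(1)$. This is shown at the end of the Appendix.

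\section{Appendix: Technical details and proofs}

\subsection{Details and proofs for Section~\ref{sec:exact}}

\begin{proof}[\bf Proof of Theorem~\ref{the:chain}]
Let $\bs u_l=Q_l\y/\|Q_l\y\|$. Let $\bs e_l$ be the unit multiple of $Q_{l-1}\x_l$ with $\bs e_l^\top\bs u_{l-1}=\rho_l$. Then $\bs u_{l-1}=\rho_l\bs e_l+\brho_l\bs u_l$. The unit vector $\bs f_l=\brho_l\bs e_l-\rho_l\bs u_l$ is orthogonal to $\V_{l-1}$ and to $\bs u_{l-1}$, and
\[
\bs u_l=\brho_l\bs u_{l-1}-\rho_l\bs f_l .
\]
Moreover $\mathrm{span}(\V_l,\y)$ is the orthogonal sum of $\mathrm{span}(\V_{l-1},\y)$ and $\R\bs f_l$. So $\bs u_0,\bs f_1,\ldots,\bs f_{k-1}$ are orthonormal. Complete them to an orthonormal basis by $\bs f_k,\ldots,\bs f_{n-1}$. For $l\le k$ the vectors $\bs u_{l-1},\bs f_l,\ldots,\bs f_{n-1}$ then form an orthonormal basis of $\V_{l-1}^\perp$.

Put $g_0=\Z^\top\bs u_0$, $g_i=\Z^\top\bs f_i$ and $G_l=\Z^\top\bs u_{l-1}$. The $G_l$ satisfy the stated recursion and $C_l(\Z)=G_l/(G_l^2+\chi_l)^{1/2}$. This is (\ref{equ:repr}).

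With $D_l=g_l/\sqrt{\chi_l}$ we have $\chi_{l+1}=\chi_l(1-D_l^2)$, which gives (\ref{equ:chain}). The variables $T_1,\ldots,T_l$ are functions of $g_0,\ldots,g_{l-1}$ and $\chi_l$. The direction of $(g_l,\ldots,g_{n-1})$ is independent of these and uniform on the unit sphere of $\R^{n-l}$. Its first coordinate $D_l$ has density proportional to $(1-d^2)^{(n-l-3)/2}$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:rec}]
Let $\brho_k|t|<\rho_k$. The map $d\mapsto(\brho_kt-\rho_kd)/\sqrt{1-d^2}$ has derivative
\[
(\brho_ktd-\rho_k)(1-d^2)^{-3/2}<0,
\]
and it tends to $\pm\infty$ as $d\to\mp1$. It is therefore a decreasing bijection of $(-1,1)$ onto $\R$. Solving a quadratic equation shows that its inverse is $d_k(t,\cdot)$. Part (i) now follows from (\ref{equ:chain}).

It also follows, by induction on $k$, that $\mu_k$ has no atoms and gives positive mass to every open interval. This proves (ii).
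\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{the:main}]
The \emph{history} at step $k$ consists of the indices and the vectors selected in the first $k$ steps. Let $J_k$ be the set of indices of the noise covariates not selected in these steps. If $J_k\ne\emptyset$, $k<n-1$ and $\rss_k>0$, the path almost surely continues. So on $\{\kappa\ge k\}$ the history almost surely determines whether $\kappa=k$.

\emph{Step 1.} We claim that on $\{\kappa\ge k\}$, given the history at step $k$, the $\Z_j$, $j\in J_k$, are independent with distribution $N_n(\bs0,\bs I)$ conditioned on
\[
A_k=\{\z:|C_l(\z)|<\rho_l\text{ for all }l\le k\}.
\]
Fix a sequence of $k$ distinct covariate indices, and let $J$ be the set of noise indices not in it. Up to a null set, the path begins with this sequence if and only if
\begin{itemize}
\item[(a)] the path calculated without the $\Z_j$, $j\in J$, begins with it, and
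\item[(b)] $\Z_j\in A_k$ for every $j\in J$.
\end{itemize}
The event (a) and the set $A_k$ are determined by the noise covariates occurring in the sequence. These are independent of the $\Z_j$, $j\in J$. Conditioning on them and on the product event (b) proves the claim. By Theorem~\ref{the:chain} the set $A_k$ has Gaussian measure $1-\pi_k>0$.

\emph{Step 2.} Suppose that $\kappa>k$ and $J_k\ne\emptyset$. Put $h(u)=\Pi(\rho_1,\ldots,\rho_k,u)$ and
\[
W_j=h\bigl(|C_{k+1}(\Z_j)|\bigr),\qquad j\in J_k .
\]
By Step 1 and Theorem~\ref{the:chain}, conditionally on the history,
\[
\Prob\bigl(|C_{k+1}(\Z_j)|>u\bigr)=\frac{h(u)-\pi_k}{1-\pi_k}.
\]
By Lemma~\ref{lem:rec}(ii) the $W_j$ are thus conditionally independent and uniform on $(\pi_k,1)$. Let $w$ be the value of $h$ at the largest $|C_{k+1}|$ among the remaining given covariates, with $w=1$ if none remains. This number is determined by the history. As $h$ is strictly decreasing,
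\[
\pi_{k+1}=\min\Bigl(w,\min_{j\in J_k}W_j\Bigr),
\]
and almost surely $\Z_j$ enters at step $k+1$ if and only if $W_j=\pi_{k+1}$.

\emph{Step 3.} We show by downward induction on $k$ that on $\{\kappa\ge k\}$, given the history at step $k$, the $U_j$, $j\in J_k$, are independent and uniform on $(\pi_k,1)$. On $\{\kappa=k\}$ this is true by definition, which in particular settles $k=n-1$.

On $\{\kappa>k\}$ with $J_k\ne\emptyset$, condition on the history at step $k$ and also on $(\pi_{k+1},J_{k+1})$. If $J_k\setminus J_{k+1}$ contains an index $j$, then $U_j=W_j=\pi_{k+1}$. By the induction hypothesis the $U_j$, $j\in J_{k+1}$, are independent and uniform on $(\pi_{k+1},1)$. By Step 2 the same is true of the $W_j$, $j\in J_{k+1}$, because all that is known about them is that they exceed $\pi_{k+1}$. Hence $(U_j)_{j\in J_k}$ and $(W_j)_{j\in J_k}$ have the same conditional law. This completes the induction, and $k=0$ gives the first assertion.

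Finally, $U_j\le\pi_k$ if $\Z_j$ has entered by step $k$, whereas $U_j>\pi_k$ almost surely for $j\in J_k$. This is (\ref{equ:main}).
\end{proof}

For Corollary~\ref{cor:null} note that with $q_1=0$ the path almost surely has $\min(q,n-1)$ steps, and noise enters at each of them. The conditional distribution function is given by Step 2.

\subsection{Details and proofs for Sections~\ref{sec:select}--\ref{sec:dep}}

Let $U_{(1)}<\cdots<U_{(q_0)}$ be the ordered $U_j$. We use the fact that $\Bet_{a,b}(u)$ is increasing in $b$.

\begin{proof}[\bf Proof of Theorem~\ref{the:fp}]
(i) Suppose that the $\nu$th noise covariate enters at step $k$ and is retained. Then $\pi_k=U_{(\nu)}$ and $k\le q_1+\nu$, so that
\[
\Bet_{\nu,q_0-\nu+1}(U_{(\nu)})\le\Bet_{\nu,q-k+1}(\pi_k)\le\alpha .
\]
By Theorem~\ref{the:main} the left-hand side is uniformly distributed.

(ii) Let $S=\sup_{0<u\le1}\#\{j:U_j\le u\}/(q_0u)$. By \citet{DAN45}, $\Prob(S\ge x)=1/x$ for $x\ge1$. By (\ref{equ:main}), $N_{\hat k}\le Sq\pi_{\hat k}\le\delta S\hat k$. The expectation is therefore at most $\Ex\min(1,\delta S)=\delta(1+\log(1/\delta))$.
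\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{the:opt}]
The level is the case $\nu=1$ of Theorem~\ref{the:fp}(i). If $q_1=0$, then $P_1^*=1-(1-U_{(1)})^q$ is uniformly distributed.

Now let a threshold rule of level $\alpha$ retain $k$ covariates on some data set, and fix $l\le k$. We must show that $P_l^*\le\alpha$ for this data set. Form a noise setting by keeping $\y$ and the first $l-1$ covariates of the path, and replacing the other $q-l+1$ covariates by noise. Let $B$ be the event that some noise covariate satisfies $|C_i(\Z_j)|>\rho_i$ for some $i\le l$, where $C_i$ and $\rho_i$ refer to the original path. Then $\Prob(B)=P_l^*$.

On $B$ take the smallest such $i$. Almost surely the new path agrees with the original one for $i-1$ steps. These steps are accepted and the critical value $c_i$ is unchanged. At step $i$ a noise covariate enters with absolute partial correlation greater than $\rho_i\ge c_i$, and so it is retained. Hence $P_l^*=\Prob(B)\le\alpha$.
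\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{the:dep}]
Condition on $\y$ and the covariates outside $\mathcal N$, and put $\Z=(\x_j-\bs\mu_j)/\sigma_j$. The path calculated without $\mathcal N$ is now fixed. Denote its quantities by primes. If it ends before step $n-1$ with a positive sum of squared residuals, append one step with $\rho'=0$, and hence $\pi'=1$. Let $m$ be the first step with $\pi_m'>u$, or the last step if there is none. Let $t$ be the smallest number in $[\rho_m',1]$ with $\Pi(\rho_1',\ldots,\rho_{m-1}',t)\le u$. It exists by Lemma~\ref{lem:rec}(ii).

On the event in question the two paths agree for $k-1$ steps. Since $\bs\mu_j\in\V_{k-1}$ we have $\rho_k=|C_k'(\Z)|\ge\rho_k'$. Since $\pi_{k-1}'\le\pi_k\le u$ we have $k\le m$, and if $k=m$ then $|C_m'(\Z)|\ge t$. So the event is contained in
\[
\{|C_l'(\Z)|\ge\rho_l'\text{ for some }l<m\}\cup\{|C_m'(\Z)|\ge t\},
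\]
which has probability $\Pi(\rho_1',\ldots,\rho_{m-1}',t)\le u$.

For the second statement let $q_0=\#\mathcal N$. The first member of $\mathcal N$ enters at a step $k\le q-q_0+1$. It is therefore retained only if $\pi_k\le u:=1-(1-\alpha)^{1/q_0}$. Summing over $j$ gives the bound $q_0u\le-\log(1-\alpha)$.
\end{proof}

\subsection{Details and proofs for Section~\ref{sec:bounds}}

The next proof uses the normal mixture martingale for Student's statistic \citep{LAI76}, run backwards along the path.

\begin{proof}[\bf Proof of Theorem~\ref{the:bound}]
Regard the path as fixed. For $\tau>0$ compare $\Z\sim N_n(\bs0,\bs I)$ with the alternative $N_n(\bs0,\bs I+\tau\y\y^\top)$. The direction of a $N_m(\bs0,\bs\Sigma)$ vector has density $\det(\bs\Sigma)^{-1/2}(\bs u^\top\bs\Sigma^{-1}\bs u)^{-m/2}$ with respect to the uniform distribution. So the likelihood ratio for the direction of $Q_{l-1}\Z$ is
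\[
M_l=(1+\theta)^{-1/2}\Bigl(1-\frac{\theta\,C_l(\Z)^2}{1+\theta}\Bigr)^{-m/2},\qquad\theta=\tau\,\rss_{l-1},\quad m=n-l+1 .
\]
The direction of $Q_l\Z$ is a function of that of $Q_{l-1}\Z$. Hence $(M_l)$ is a non-negative reversed martingale with mean one, and $\Prob(\max_lM_l\ge x)\le1/x$. Now $M_l$ increases with $|C_l(\Z)|$, and at $|C_l(\Z)|=\rho_l$ its reciprocal is the quotient in (\ref{equ:closed}). This proves (\ref{equ:closed}).

The lower bound in (\ref{equ:order}) is clear. For the upper bound put $L=\log(1/p)$ and define $t_l\le\rho_l$ by $\Prob(|C_l(\Z)|>t_l)=p$. Divide the steps $l\le k$ into blocks according to the value of $i=\lfloor\log(\rss_0/\rss_{l-1})\rfloor$. There are at most $1+\log(\rss_0/\rss_{k-1})$ blocks, and the last step of each contributes at most $p$.

For any other step $l$ of block $i$ write $t=t_l$. Then $m\ge3$ and $1-t^2\ge1-\rho_l^2>1/e$. From
\[
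p=\Bet_{(m-1)/2,1/2}(1-t^2)\le(1-t^2)^{(m-1)/2}
\]
we obtain $t^2\le2L/(m-1)$ and so $mt^2\le3L$. Define $\tilde t>t$ by $1-\tilde t^2=(1-t^2)e^{-2/(m-1)}$, so that $\tilde t^2\le2(L+1)/(m-1)$. The density of $C_l(\Z)$ is $\gamma_m(1-x^2)^{(m-3)/2}$ with $\gamma_m\ge((m-2)/(2\pi))^{1/2}$. Consequently
\[
p\ge\frac{2\gamma_m}{\tilde t}\int_t^{\tilde t}x(1-x^2)^{(m-3)/2}\,dx=\frac{2\gamma_m(1-e^{-1})}{(m-1)\tilde t}(1-t^2)^{(m-1)/2}\ge\frac{(1-t^2)^{m/2}}{4\sqrt{L+1}} .
\]
Take $\tau=3e^{2+i}L/\rss_0$, so that $3eL<\theta\le3e^2L$ throughout the block. If $|C_l(\Z)|>t$, then
\begin{align*}
\frac1{M_l}&\le\sqrt{1+\theta}\,(1-t^2)^{m/2}\Bigl(1+\frac{t^2}{(1-t^2)(1+\theta)}\Bigr)^{m/2}\\
&\le e\sqrt{3(L+1)}\cdot4p\sqrt{L+1}\cdot e^{1/2}\ \le\ 32(L+1)p .
\end{align*}
By the maximal inequality each block contributes at most $32(L+1)p+p$.
\end{proof}

We need to know that every sequence of partial correlations can occur.

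\begin{Lemma}\label{lem:real}
For $K\le n-1$ and $\rho_1,\ldots,\rho_K\in(0,1)$ there are $\y$ and $K$ covariates whose path has these partial correlations.
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:real}]
Put $\rss_l=\prod_{i\le l}(1-\rho_i^2)$ and $y_l=(\rss_{l-1}-\rss_l)^{1/2}$. With orthonormal $\bs e_1,\ldots,\bs e_{K+1}$ let
\[
\y=\sum_{l\le K}y_l\bs e_l+\sqrt{\rss_K}\,\bs e_{K+1},\qquad\x_1=\bs e_1,\qquad\x_l=\frac{\bs e_l}{y_l}-\frac{\bs e_{l-1}}{y_{l-1}}\quad(l\ge2).
\]
Once $\x_1,\ldots,\x_{l-1}$ are included, $\V_{l-1}$ is spanned by $\bs e_1,\ldots,\bs e_{l-1}$. Then $C_l(\x_l)=\rho_l$ and $C_l(\x_i)=0$ for $i>l$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{the:err}]
Until noise enters, the path is that of the given covariates. A noise covariate which enters at a step $l\le K$ beats $\rho_l\ge c_l$ and is retained. At step $K+1$ no given covariate reaches $c_{K+1}$, so noise is retained if and only if some noise covariate does. As the $\Z_j$ are independent, (\ref{equ:err}) follows.

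If $K=q_1$, then $\Prob(|C_{K+1}(\Z)|>c_{K+1})=1-(1-\alpha)^{1/q_0}$. It remains to see that $|C_K(\Z)|>\rho_K$ and $|C_{K+1}(\Z)|<c_{K+1}$ occur together with positive probability. In (\ref{equ:chain}) the values $T_K=(\rho_K^2+\epsilon^2)^{1/2}/\brho_K$ and $D_K=\rho_K/(\rho_K^2+\epsilon^2)^{1/2}$ give $T_{K+1}=\epsilon$. For small $\epsilon>0$ both inequalities hold near this point, where $(T_K,D_K)$ has a positive density. For the last assertion take $q_1=1$ and $\rho_1=c_1$.
\end{proof}

Let $X$ be the stationary centred Ornstein--Uhlenbeck process with covariance $e^{-|s-s'|/2}$. By (\ref{equ:repr}) the $G_l$ are jointly distributed as $X(s_l)$ with $s_l=\log(\rss_0/\rss_{l-1})$. Put $\bPhi=1-\Phi$ and
\[
\psi(u,s)=\Prob\Bigl(\max_{[0,s]}X>u\Bigr),\qquad\Psi(u,s)=\Prob\Bigl(\max_{[0,s]}|X|>u\Bigr).
\]
We use two results of \citet{PIC69}; see also \citet[Lemma~D.1 and Theorem~D.2]{PIT96}. For fixed $v\ge0$ and fixed $s>0$, as $u\to\infty$,
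\begin{equation}\label{equ:pick}
\psi(u,2v/u^2)\sim\bPhi(u)\,\Ex e^{Y_v},\qquad\psi(u,s)\sim\bPhi(u)\,u^2s/2 .
\end{equation}
Here $Y_v=\max_{t\le v}(\sqrt2B(t)-t)$ for a standard Brownian motion $B$. For $v>0$ and $x>0$,
\[
\Prob(Y_v>x)=\bPhi\Bigl(\frac{x+v}{\sqrt{2v}}\Bigr)+e^{-x}\,\bPhi\Bigl(\frac{x-v}{\sqrt{2v}}\Bigr),
\]
and integrating this against $e^x$ gives $\Ex e^{Y_v}=H(v)$. Note that $H(v')/H(v)\to1$ whenever $v'-v=o(1+v)$.

\begin{Lemma}\label{lem:ou}
As $u\to\infty$, uniformly for $s$ in a bounded interval,
\[
\Psi(u,s)\sim2\bPhi(u)H(u^2s/2).
\]
The same holds if the maximum is taken over a grid $0=s_1<\cdots<s_k=s$ whose largest gap is $o(u^{-2})$.
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:ou}]
We first show that $\psi(u,s)\sim\bPhi(u)H(u^2s/2)$. By passing to subsequences we may assume that $s$ converges and that $u^2s$ has a limit in $[0,\infty]$. If the first limit is positive or the second is finite, the claim follows from (\ref{equ:pick}) and monotonicity in $s$. Otherwise stationarity and the union bound give, for every fixed $v>0$,
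\[
\psi(u,1)/\lceil1/s\rceil\le\psi(u,s)\le\lceil u^2s/(2v)\rceil\,\psi(u,2v/u^2).
\]
Apply (\ref{equ:pick}) and let $v\to\infty$.

Started from any $x\ge u$, the process reaches $-u$ within a bounded time with probability $o(1)$, uniformly in $x$. By the strong Markov property both levels $\pm u$ are exceeded with probability $o(\psi(u,s))$. Hence $\Psi\sim2\psi$.

For the grid fix $\epsilon>0$ and stop when first $|X|\ge u+\epsilon/u$. If this happens by time $s$, the next grid point comes after a time $o(u^{-2})$. The conditional mean of $X$ at that point exceeds $u+\epsilon/(2u)$ in absolute value for large $u$, and its conditional standard deviation is $o(1/u)$. So the maximum over the grid exceeds $u$ with probability at least
\[
(1-o(1))\Psi(u+\epsilon/u,s)\sim e^{-\epsilon}\Psi(u,s).
\]
Let $\epsilon\to0$.
\end{proof}

\begin{Lemma}\label{lem:student}
Let $a\to\infty$, $a^4/n\to0$, $k=O(n/a^2)$ and $\max_{l\le k}|b_l-a|=o(1/a)$. In Theorem~\ref{the:chain} put $\Delta_l=-\log(1-\rho_l^2)$ and suppose that $s=\sum_{l<k}\Delta_l$ is bounded. Then
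\[
\Prob\bigl(\sqrt{n-l}\,|T_l|>b_l\text{ for some }l\le k\bigr)\le(1+o(1))\,2\bPhi(a)H(a^2s/2),
\]
with equality if $k=1$ or $\max_{l<k}\Delta_l=o(a^{-2})$.
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:student}]
The variable $\xi=|\chi_k-(n-k)|/n$ is independent of $G^*=\max_{l\le k}|G_l|$. We have $a^2\xi\to0$ in probability. The chi-squared moment generating function shows that $\Ex e^{12a^2\xi}$ is bounded, so $\Ex e^{6a^2\xi}\to1$. Also $\Prob(\xi>1/8)=o(\bPhi(a))$.

The exponential bound of \citet[Lemma~1]{LM00}, with Doob's inequality in place of Markov's, gives
\[
\max_{l\le k}\Bigl|\sum_{i=l}^{k-1}(g_i^2-1)\Bigr|\le2a\sqrt k+2a^2=o(n/a^2)
\]
outside an event of probability at most $2e^{-a^2}=o(\bPhi(a))$. Outside this event, for large $n$ and some non-random $\epsilon_n\to0$,
\[
\max_{l\le k}\bigl|b_l\sqrt{\chi_l/(n-l)}-a\bigr|\le\eta:=3a\xi+\epsilon_n/a .
\]
Up to $o(\bPhi(a))$ the probability in the lemma thus lies between $\Prob(G^*>a+\eta)$ and $\Prob(G^*>a-\eta)$.

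If $\xi\le1/8$, then $\eta\le a/2$ and $\bPhi(a-\eta)\le e^{2a\eta}\bPhi(a)$ for large $n$. Conditioning on $\xi$ and using Lemma~\ref{lem:ou} we obtain
\[
\Prob(G^*>a-\eta)\le(1+o(1))\,2\bPhi(a)H(a^2s/2)\,\Ex e^{6a^2\xi}+o(\bPhi(a)).
\]
This is the upper bound. Since $a\eta\to0$ in probability, the grid version of Lemma~\ref{lem:ou} gives the matching lower bound for $\Prob(G^*>a+\eta)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{the:worst}]
Put $\lambda=-\log(1-\alpha)$ and $p=\lambda/q$, and define $a$ by $2\bPhi(a)=p$. Then $a^2\sim2\log q$ and $a^4/n\to0$. On Student's scale the critical value $c_l$ is $b_l=\sqrt{n-l}\,c_l/(1-c_l^2)^{1/2}$, and its two-sided tail probability is $1-e^{-\lambda/(q-l+1)}$. This is at most $2p$ for $l\le n/2$, and it is $(1+o(1))p$ for $l=o(n)$. Lemma~\ref{lem:student} with $k=1$ and $n-l+1$ in place of $n$ therefore shows that, for large $n$,
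\begin{equation}\label{equ:crit}
b_l\ge a-1/a\quad(l\le n/2),\qquad b_l=a+o(1/a)\quad(l=o(n)).
\end{equation}
Write $\pi^\circ=\Pi(\rho_1,\ldots,\rho_K,c_{K+1})$. In all the cases below $\pi^\circ\to0$, and so by (\ref{equ:err})
\[
-\log(1-\err)\sim q_0\pi^\circ\le q\pi^\circ .
\]
Our least favourable data will have $q_1=K=o(q)$ and hence $q_0\sim q$. It thus suffices to determine the supremum of $\pi^\circ/p$. We argue along arbitrary sequences of data and of $r$, which gives the uniformity.

(ii) Let $s=-\log(1-r)$. By (\ref{equ:crit}) every accepted step $l\le n/2$ has $\Delta_l\ge a^2/(2n)$. Since $\sum_{l\le K}\Delta_l\le s$, this forces $K=O(n/a^2)$. As $\rho_l\ge c_l$, Lemma~\ref{lem:student} with $k=K+1$ yields
\[
\pi^\circ\le(1+o(1))\,pH(a^2s/2)\sim pH(v).
\]
Conversely use Lemma~\ref{lem:real} with $\rho_l=c_l$, and take $K$ maximal subject to $\sum_{l\le K}\Delta_l\le s$. Then $K=O(n/a^2)$, every $\Delta_l$ is $O(a^2/n)=o(a^{-2})$, and the sum is $s-o(a^{-2})$. The equality in Lemma~\ref{lem:student} gives $\pi^\circ\sim pH(v)$.

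(i) The probability $\pi^\circ$ is that of a union of at most $K_0+1$ events, one for each step, and each has probability at most $(1+o(1))p$. If $R^2=1$ the event for step $K+1$ is absent and the same argument applies. Group the steps into at most $\lfloor K_0/2\rfloor+1$ groups, each consisting of two consecutive steps $l,l+1$ or of a single step. We claim that each pair contributes at most $(1+o(1))p$. If $\Delta_l>4a^2/n$, then step $l$ contributes
\[
p_l\le e^{-(n-l)\Delta_l/2}=o(p).
\]
Otherwise $a^2\Delta_l\to0$, and the claim follows from Lemma~\ref{lem:student} with $k=2$ and $n-l+1$ in place of $n$. This proves the upper bound.

For the lower bound use Lemma~\ref{lem:real} with $K=2\lfloor K_0/2\rfloor$, $\rho_l=c_l$ for odd $l$ and $\rho_l^2=3/4$ for even $l$. Each of the $\lfloor K_0/2\rfloor+1$ odd steps $l\le K+1$ gives an event of probability $(1+o(1))p$. For two such steps $l\ne l'$ the correlation of $G_l$ and $G_{l'}$ lies in $[0,1/2]$. Outside an event of probability $o(p)$ we have $\chi_l\ge0.9(n-l)$ for all $l\le K+1$. If both events occur there, then $|G_l|+|G_{l'}|>1.88a$ for large $n$. This has probability at most $4\bPhi(1.88a/\sqrt3)=o(p)$. By Bonferroni's inequality $\pi^\circ\ge(1+o(1))(\lfloor K_0/2\rfloor+1)p$.
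\end{proof}

It remains to justify the remark on the all subsets step. Fix $\alpha$, $r>0$ and an integer $k_0$, and take the least favourable data of (ii), for which $\err\to1$. By Lemma~\ref{lem:student}, $\Pi(c_1,\ldots,c_{k_0})\sim p$. So the probability that noise enters during the first $k_0$ steps tends to $\alpha$. With probability tending to $1-\alpha$ the first noise covariate therefore enters later and is retained. The retained set then has more than $k_0$ members, and a step confined to sets of size at most $k_0$ does not alter it.

\end{document}
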